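# First-Order Rewritability of DL-Lite with Arbitrary Complex Role Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex role inclusions (CRIs) let an ontology propagate one relation along another, but they can destroy the first-order (FO) rewritability on which ontology-based data access relies. Andreşel, Ibáñez-García, Ortiz and Šimkus gave two sufficient conditions for rewritability in DL-Lite$^{\mathcal{HR}}$, where the second role of each CRI must be simple. We study DL-Lite with arbitrary CRIs. For TBoxes without disjointness axioms, we characterize exactly when all conjunctive queries are FO-rewritable, and we show that deciding this is 2ExpTime-complete. One role disjointness axiom makes the problem undecidable. For non-recursive TBoxes, query answering is NExpTime-complete in general and PSpace-complete in DL-Lite$^{\mathcal{HR}}$, which corrects the NP bound stated by Andreşel et al. We also extend their rewritability theorem for order constraints from recursion-safe to all linearly recursive TBoxes. In DL-Lite$^{\mathcal{HR}}$, both the non-recursive and the order-constrained rewritings are computable in polynomial time, for datasets with at least two individuals.

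## 1. Introduction

In ontology-based data access (OBDA), queries are answered using both the stored facts and an ontology. The DL-Lite family [CDL+07] is designed so that the ontology can be compiled into the query, leaving an FO query for a database system to evaluate.

Some natural knowledge lies outside DL-Lite. Andreşel et al. [AIOŠ18] consider cultural events, where a concert at a Viennese venue should count as a concert in Vienna. This calls for the CRI

$$\mathsf{occursIn}\cdot\mathsf{locatedIn}\sqsubseteq\mathsf{occursIn}.\tag{1}$$

Axiom (1) expresses reachability, so it is not FO-rewritable. Andreşel et al. prove two rewritability theorems for their language DL-Lite$^{\mathcal{HR}}$. Their Theorem 2 covers *non-recursive* TBoxes. Their Theorem 4 covers *recursion-safe* TBoxes, when order constraints such as $\mathsf{Venue}\prec\mathsf{City}\prec\mathsf{Country}$ bound the relevant paths. They leave CRIs with a non-simple second role for future work.

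Both conditions exclude harmless ontologies. Recursion safety is lost if we add to (1) that each venue is located in a city, or that events are exactly the things that occur somewhere. The TBox

$$\mathsf{heldAt}\cdot\mathsf{locatedIn}\sqsubseteq\mathsf{occursIn},\qquad \exists\mathsf{occursIn}\sqsubseteq\mathsf{Event},\qquad \mathsf{Event}\sqsubseteq\exists\mathsf{heldAt}\tag{2}$$

meets neither condition, although all its conjunctive queries are FO-rewritable over all datasets.

Our main result replaces non-recursiveness by a necessary and sufficient condition. It applies to arbitrary CRIs in TBoxes without disjointness axioms, and deciding it is 2ExpTime-complete (Theorem 2). When the condition fails, some query is not even in AC⁰. With disjointness, no decidable exact condition exists (Proposition 2).

We also determine the cost of non-recursive CRIs (Theorem 1). For DL-Lite$^{\mathcal{HR}}$ we compute an FO-rewriting in polynomial time, correct on consistent datasets with at least two individuals. Query answering there is PSpace-complete, so the NP and coNP upper bounds stated in [AIOŠ18] fail unless NP = PSpace. Without the restriction to simple roles, it is NExpTime-complete.

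Finally, under order constraints it suffices that recursion is *linear*: the second role of a CRI must not depend on the role that the CRI derives (Theorem 3). This admits both extensions of (1) mentioned above.

## 2. Preliminaries

A *role* is a role name $p$ or its inverse $p^-$. We identify $p^{--}$ with $p$, and $r^-(u,v)$ with $r(v,u)$. An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$ and $p(a,b)$. A knowledge base (KB) is a pair $(\mathcal T,\mathcal A)$ of a TBox and an ABox. The semantics is the usual one, with $r\cdot s$ denoting composition.

**Normal form.** As in [AIOŠ18], we work with TBoxes in normal form. A *TBox* is a finite set of axioms

$$A\sqsubseteq A',\quad A\sqsubseteq\exists r,\quad \exists r\sqsubseteq A,\quad r\sqsubseteq s,\quad r\cdot s\sqsubseteq t,\quad \mathbf{disj}(A,A'),\quad \mathbf{disj}(r,s),$$

with concept names $A,A'$ and roles $r,s,t$. It is *positive* if it has no disjointness axioms. Throughout, $n$ is the number of concept names and roles of $\mathcal T$, counting inverses, and $c$ is its number of CRIs.

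A TBox is in DL-Lite$^{\mathcal{HR}}$ if there is a set of *simple* roles, closed under inverses, such that:

- in each CRI $r\cdot s\sqsubseteq t$, the role $s$ is simple and $t$ is not;
- in each inclusion $r\sqsubseteq s$, if $s$ is simple then so is $r$.

The normal form of [AIOŠ18] has inverses only in axioms $p\sqsubseteq p'^-$. Any other occurrence of an inverse can be replaced by a fresh name using one such axiom, so our lower bounds carry over to that syntax.

**Queries.** A conjunctive query (CQ) has atoms $A(x)$ and $p(x,y)$, and equalities between variables or individuals. We assume that each variable occurs in a concept or role atom, and that the individuals in the query occur in the ABox. An *FO-rewriting* of $q$ w.r.t. $\mathcal T$ is an FO formula that returns the certain answers to $q$ on every ABox consistent with $\mathcal T$, viewed as a finite structure. We call $\mathcal T$ *FO-rewritable* if every CQ has an FO-rewriting w.r.t. $\mathcal T$.

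**The chase.** A *node* is a word $ar_1\cdots r_m$ consisting of an individual of $\mathcal A$ and $m\ge0$ roles. Its *depth* is $m$. A node *extends* each of its prefixes, including itself. The *chase* $U$ is the closure of $\mathcal A$ under the following rules.

| Rule | Axiom | Premises | Conclusion |
|---|---|---|---|
| R1 | $A\sqsubseteq A'$ | $A(u)$ | $A'(u)$ |
| R2 | $A\sqsubseteq\exists r$ | $A(u)$ | $r(u,ur)$ |
| R3 | $\exists r\sqsubseteq A$ | $r(u,v)$ | $A(u)$ |
| R4 | $r\sqsubseteq s$ | $r(u,v)$ | $s(u,v)$ |
| R5 | $r\cdot s\sqsubseteq t$ | $r(u,v),\ s(v,w)$ | $t(u,w)$ |

The chase is a model of $\mathcal A$ and the positive axioms, and it maps homomorphically into every such model. Hence the KB is inconsistent iff $U$ violates a disjointness axiom. Otherwise, the certain answers are the tuples of individuals that are answers in $U$. The chase of a disjoint union of ABoxes is the disjoint union of their chases.

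A *derivation* is a finite tree of rule applications with leaves in $\mathcal A$. Its *rank* is the largest number of R5 steps on a branch. Let $U_d$ be the set of facts with a derivation of rank at most $d$. An answer has *rank at most $d$* if it has a match in $U_d$. Only R2 introduces nodes, so:

> **(F)** Every derivation of a fact containing a node $ur$ includes an R2 step with conclusion $r(u,ur)$.

In particular, the nodes occurring in $U_d$ are closed under prefixes.

## 3. DL-Lite with Arbitrary Complex Role Inclusions

We use the recursion graph of [AIOŠ18].

**Definition 1.** The *recursion graph* of $\mathcal T$ has the concept and role names as vertices. Each positive axiom gives an edge from the name on its right to each name on its left. A *component* is a strongly connected component, and a role belongs to the component of its name. A CRI $r\cdot s\sqsubseteq t$ is *recursive* if $r$ or $s$ is in the component of $t$. A TBox is *non-recursive* if it has no recursive CRI.

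Andreşel et al. require slightly more, namely that $t$ lies on no cycle. Our lower bounds for non-recursive TBoxes also hold under their definition.

### 3.1 Axioms expressible with CRIs

Write $r\cdot A?\sqsubseteq t$ for the implication $r(x,y)\wedge A(y)\to t(x,y)$. We use the following abbreviations. At each use, $p$ is a fresh simple role and $g$ is a fresh non-simple role.

| Abbreviation | Expansion |
|---|---|
| $r\cdot A?\sqsubseteq t$ | $A\sqsubseteq\exists p,\quad r\cdot p\sqsubseteq g,\quad g\cdot p^-\sqsubseteq t$ |
| $\exists r.A\sqsubseteq B$ | $r\cdot A?\sqsubseteq g,\quad \exists g\sqsubseteq B$ |
| $A\sqcap A'\sqsubseteq B$ | $A\sqsubseteq\exists p,\quad p^-\cdot A'?\sqsubseteq g,\quad \exists g^-\sqsubseteq B$ |
| $A\sqsubseteq\exists r.B$ | $A\sqsubseteq\exists p,\quad p\sqsubseteq r,\quad \exists p^-\sqsubseteq B$ |

**Lemma 1.** *Each expansion entails the abbreviated axiom. Every model of the abbreviated axiom becomes a model of the expansion under a suitable interpretation of the fresh roles.*

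*Proof.* Entailment follows by applying the listed axioms from left to right. For the converse, in the first three rows interpret $p$ as the identity on $A$, and $g$ as the least relation required. In the last row, let $p$ consist of the $r$-edges that end in $B$. ∎

Longer chains and nested left-hand sides are split using fresh names. The last three rows stay within DL-Lite$^{\mathcal{HR}}$. In the recursion graph, an expansion only adds paths through fresh vertices, from the right-hand symbols of the abbreviation to its left-hand symbols.

**Example 1.** The axioms $\exists r.A_i\sqcap\exists s.A_i\sqsubseteq A_{i+1}$, for $i<m$, expand to a DL-Lite$^{\mathcal{HR}}$ TBox with $O(m)$ axioms and an acyclic recursion graph. The full binary $r,s$-tree of depth $m$ with $A_0$ at the leaves entails $A_m$ at its root, and no proper subset does. So any union of CQs that rewrites $A_m(x)$ has a disjunct with at least $2^m$ atoms. △

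This refutes the polynomial bound in Lemma 2 of [AIOŠ18], on which their NP and coNP upper bounds rest. The proof of that lemma measures a query by the sum of the levels of its atoms. Replacing one atom by two atoms of lower level need not decrease this sum.

### 3.2 Rewriting up to a given rank

Fix any TBox $\mathcal T$ and any $d\ge0$. Put $\lambda=d+1$ if $\mathcal T$ is in DL-Lite$^{\mathcal{HR}}$, and $\lambda=2^d$ otherwise. *Distance* is measured in the undirected graph that joins each node $u$ to the nodes $ur$, and joins individuals that share a role assertion.

**Lemma 2.** *In a derivation of rank at most $d$, the nodes of each fact are within distance $\lambda$ of each other, and so are the three nodes of each R5 step.*

*Proof.* Role assertions and conclusions of R2 span distance at most 1. Rule R4 preserves the distance, and R5 at most adds the distances of its premises. So the bound at most doubles with each unit of rank. In DL-Lite$^{\mathcal{HR}}$, a fact with a simple role arises from an assertion or an R2 conclusion by R4 steps alone. There the bound grows by at most 1 with each unit of rank. ∎

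The set $U_d$ may be infinite, and a match may lie arbitrarily deep in it. We show that deep parts have shallow copies.

Let $U_i|v$ consist of the facts of $U_i$ all of whose nodes extend $v$. Write $v\preceq_i v'$ if replacing the prefix $v$ by $v'$ maps $U_i|v$ into $U_i$. This relation is transitive, and $v\preceq_i v'$ implies $vw\preceq_i v'w$. A *plain sequence* is a sequence of facts, each obtained from the preceding one by one of R1–R4.

**Lemma 3.** *For every $i\le d$ and every node $v$, there is a node $v'$ of depth at most $(i+1)(n+\lambda)$ with $v\preceq_i v'$.*

*Proof.* We use induction on $i$, with $U_{-1}=\mathcal A$. If $v$ does not occur in $U_i$, then $U_i|v$ is empty and the claim is trivial.

Call a node *old* if it occurs in $U_{i-1}$. A *seed* is a fact of $U_{i-1}$ or, if $i\ge1$, an R5 conclusion from two such facts. Seeds contain only old nodes, and every fact of $U_i$ is reached from a seed by a plain sequence. Since only R2 introduces nodes, we also have:

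> **(†)** If the last fact of a plain sequence has a node extending $x$ and the first has none, then $x=yp$ for some $y$ and $p$, and the sequence passes through $p(y,x)$.

*Case 1: $v$ is old.* We find $v'$ of depth at most $i(n+\lambda)+\lambda$. If $v$ has depth at most $\lambda$, take $v'=v$. Otherwise $i\ge1$ and $v=v_0w$ with $|w|=\lambda$. By induction, $v_0\preceq_{i-1}v_0'$ for some $v_0'$ of depth at most $i(n+\lambda)$.

Let $\beta\in U_i|v$. Then $\beta$ is reached from a seed that has a node extending $v$. Indeed, if the chosen seed has no such node, then by (†) we may start instead at the fact $p(y,v)$, which is in $U_{i-1}$ by (F).

By Lemma 2, all nodes of this seed, and of its two premises if it is an R5 conclusion, extend $v_0$. So do all later nodes in the sequence. Thus $\beta$ follows from $U_{i-1}|v_0$ by at most one R5 step and a plain sequence, using only nodes that extend $v_0$. These steps remain valid when $v_0$ is replaced by $v_0'$. Hence $v\preceq_i v_0'w$.

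*Case 2: $v$ is not old.* Write $v=up_1\cdots p_m$, where $u$ is the longest old prefix, and put $x_j=up_1\cdots p_j$. For $j\ge1$, no old node extends $x_j$. By (†), each fact of $U_i|x_j$ is therefore reached by a plain sequence from $p_j(x_{j-1},x_j)$, and this fact is in $U_i$ by (F).

If $p_j=p_l$ with $j<l$, it follows that $x_l\preceq_i x_j$, and so $v\preceq_i x_jp_{l+1}\cdots p_m$. Repeating this gives $v\preceq_i uw$ with $|w|\le n$. Now apply Case 1 to $u$. ∎

**Lemma 4.** *There is a bound $N$, polynomial in $n$, $|q|$ and $\lambda$ and independent of $\mathcal A$, such that each answer to $q$ of rank at most $d$ has a match whose facts have derivations of rank at most $d$ and height at most $N$.*

*Proof.* Take a match in $U_d$ and split its image into connected parts. By Lemma 2, the nodes of one part are within distance $m=|q|\lambda$ of each other. If one of them has depth at most $m$, all have depth at most $2m$.

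Otherwise the part contains no individual. Delete the last $m$ letters of one of its nodes to obtain $v$. All nodes of the part extend $v$ by at most $2m$ letters, and we move them using Lemma 3. After treating all parts, we have a match for the same answer in $U_d$, at depth at most $D=2m+(d+1)(n+\lambda)$.

Now let $\beta\in U_i$, with $i\le d$, have nodes of depth at most $e$. Take a shortest plain sequence to $\beta$ from a fact $\alpha$ that is an assertion or, if $i\ge1$, an R5 conclusion from $U_{i-1}$. After a unary fact $A(u)$, a plain sequence contains only nodes extending $u$. This has two consequences.

First, all unary facts in the sequence are at prefixes of one node of $\beta$, so there are at most $n(e+1)$ of them. Each block of consecutive role facts concerns one pair of nodes and has length at most $n$. The sequence thus has length $O(n^2(e+1))$.

Second, some node of $\alpha$ is a prefix of a node of $\beta$. By Lemma 2, the premises of $\alpha$ have nodes of depth at most $e+\lambda$.

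Induction on $i$ now gives derivations of rank at most $d$ and height $O\big((d+1)\,n^2(D+d\lambda+1)\big)$. This is polynomial as claimed, because $d\le\lambda$. ∎

**Proposition 1.** *In time polynomial in $|\mathcal T|$, $|q|$ and $\lambda$, one can compute an FO formula $\varphi_{q,d}$ such that, on every ABox with at least two individuals, $\varphi_{q,d}$ returns only answers to $q$ in $U$, and it returns all answers of rank at most $d$.*

*Proof.* The formula begins with $\exists z_0z_1\,(z_0\ne z_1\wedge\cdots)$ and uses $z_0,z_1$ as bits. Derivations of height at most $N$ contain only nodes of depth at most $N$. Code such a node by its individual and $N$ blocks of bits, listing its roles followed by blanks. Code a fact by bits naming a symbol of $\mathcal T$ or $q$, followed by two node codes, which are equal for unary facts.

Let $\mathrm{Der}_0(\bar f)$ say that $\bar f$ codes an assertion. Let $\mathrm{Step}(\bar g,\bar g',\bar f)$ say that the three codes are equal, or that $\bar f$ follows from $\bar g,\bar g'$ by one rule, with $\bar g=\bar g'$ for R1–R4. Both are quantifier-free formulas of polynomial size. They are disjunctions over the symbols or the axioms and, for R2, over the position of the first blank. Define

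$$\mathrm{Der}_{j+1}(\bar f)=\exists\bar g\,\bar g'\,\Big(\mathrm{Step}(\bar g,\bar g',\bar f)\wedge\forall\bar h\,\big((\bar h=\bar g\vee\bar h=\bar g')\to\mathrm{Der}_j(\bar h)\big)\Big).$$

For $j\le N$, the formula $\mathrm{Der}_j$ defines the facts with a derivation of height at most $j$. It occurs only once in $\mathrm{Der}_{j+1}$, so $\mathrm{Der}_N$ has polynomial size.

Finally, $\varphi_{q,d}$ asserts that there are node codes for the variables of $q$ such that the equalities hold and every other atom satisfies $\mathrm{Der}_N$. Answer variables and individuals receive their codes of depth 0. Lemma 4 gives completeness. ∎

Over the symbols of $\mathcal T$ and $q$, there are only finitely many one-element structures up to isomorphism. They can be handled by additional disjuncts. Consequently, *if the rank of the answers to $q$ is bounded on a class of consistent ABoxes, then $q$ is FO-rewritable on that class.*

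### 3.3 Non-recursive TBoxes

**Theorem 1.** *For non-recursive TBoxes, the following hold.*

1. *Every CQ is FO-rewritable. A rewriting that is correct on consistent ABoxes with at least two individuals is computable in exponential time, and in polynomial time for DL-Lite$^{\mathcal{HR}}$.*
2. *In combined complexity, CQ answering over consistent KBs is NExpTime-complete, and consistency is coNExpTime-complete.*
3. *For DL-Lite$^{\mathcal{HR}}$, both problems are PSpace-complete.*

*Proof.* A branch of a derivation, read from the root, follows edges of the recursion graph. It therefore uses each non-recursive CRI at most once. Hence $U=U_c$, and Proposition 1 gives item 1.

*Upper bounds.* Inconsistency amounts to a match in $U$ of one of the Boolean CQs that describe violations of disjointness axioms. So it suffices to decide whether a tuple is an answer in $U$.

For DL-Lite$^{\mathcal{HR}}$, add an assertion with a fresh concept name and a fresh individual, and evaluate $\varphi_{q,c}$ in polynomial space. In general, guess the match and the derivations of Lemma 4. Each derivation has at most $2^c$ leaves, and its height and node depths are at most $N$. The guess thus has exponential size and can be checked in exponential time.

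*Lower bound for DL-Lite$^{\mathcal{HR}}$.* Let $Q_1x_1\cdots Q_\ell x_\ell\,(\gamma_1\wedge\dots\wedge\gamma_m)$ be a quantified Boolean formula with clauses $\gamma_j$. For $1\le i\le\ell$, $b\in\{0,1\}$ and $1\le j\le m$, take

$$L_{i-1}\sqsubseteq\exists e_i^b,\qquad \exists(e_i^b)^-\sqsubseteq L_i,\qquad \exists(e_i^b)^-.C_{j,i-1}\sqsubseteq C_{j,i}.$$

Add $\exists(e_i^b)^-\sqsubseteq C_{j,i}$ whenever $x_i=b$ satisfies $\gamma_j$. From $L_0(a)$, these axioms generate the tree of partial assignments. The concept $C_{j,i}$ marks the assignments of length $i$ that satisfy $\gamma_j$. Now add

$$\begin{aligned}
C_{1,\ell}\sqcap\dots\sqcap C_{m,\ell}&\sqsubseteq V_\ell,\\
\exists e_i^b.V_i&\sqsubseteq V_{i-1}&&\text{if }Q_i=\exists,\\
\exists e_i^0.V_i\sqcap\exists e_i^1.V_i&\sqsubseteq V_{i-1}&&\text{if }Q_i=\forall.
\end{aligned}$$

By downward induction, $V_i$ marks the assignments of length $i$ under which the remaining formula is true. By Lemma 1, $V_0(a)$ is entailed iff the input formula is true. The recursion graph is acyclic. Adding $\mathbf{disj}(L_0,V_0)$ gives the bound for consistency.

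The lower bound for arbitrary CRIs is proved in the appendix. ∎

The qualifications in item 1 are needed. FO formulas can be evaluated on a one-element structure in polynomial time, and the reduction above uses one individual. So a polynomial-time rewriting for all ABoxes would give P = PSpace. A polynomial-time rewriting for arbitrary non-recursive CRIs would give PSpace = NExpTime.

### 3.4 FO-rewritable TBoxes

In the TBox (2), R5 applies only to pairs of assertions. All facts thus have rank at most 1, despite the recursion. We now identify all positive TBoxes that are FO-rewritable.

Read the role axioms as a grammar over roles. An inclusion $r\sqsubseteq t$ gives the productions $t\to r$ and $t^-\to r^-$. A CRI $r\cdot s\sqsubseteq t$ gives $t\to rs$ and $t^-\to s^-r^-$. Let $L(t)$ be the set of words derivable from $t$, including $t$ itself.

The *base facts* of $U$ are the role assertions and the conclusions of R2. Trees of R4 and R5 steps correspond to parse trees, so:

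> **(W)** $t(u,v)\in U$ iff some walk of base facts from $u$ to $v$ spells a word of $L(t)$.

**Definition 2.** A TBox is *role-acyclic* if its role inclusions and CRIs, taken alone, form a non-recursive TBox.

For a role-acyclic TBox, a branch of a parse tree has at most $c$ binary productions. All words in $L(t)$ then have length at most $2^c$.

For any other TBox, some role $t$ derives a word $xty$ with $xy\ne\varepsilon$. To see this, follow a cycle through a CRI. If it leads from $t$ to $t^-$, follow it once more with the mirrored productions.

For role-acyclic TBoxes, we capture the remaining recursion in $\mathcal{ELI}$, the logic with $\top$, conjunction, and $\exists r.C$ for possibly inverse roles $r$.

**Definition 3.** Let $\mathcal T$ be positive and role-acyclic. Let $W$ be the least set of words that contains all roles of $\mathcal T$ and, whenever it contains $tw$, also contains $w$ and each $vw$ with $t\to v$ a production. Take a fresh concept name $X_w$, not used in ABoxes, for each nonempty $w\in W$, and put $X_\varepsilon=\top$. The $\mathcal{ELI}$ TBox $\mathcal O_{\mathcal T}$ consists of:

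- the axioms $A\sqsubseteq A'$ and $A\sqsubseteq\exists r$ of $\mathcal T$;
- $X_r\sqsubseteq A$, for each $\exists r\sqsubseteq A$ in $\mathcal T$;
- $\exists t.X_w\sqsubseteq X_{tw}$, for each $tw\in W$;
- $X_{vw}\sqsubseteq X_{tw}$, for each $tw\in W$ and each production $t\to v$.

A nonempty word in $W$ lists a vertex of a parse tree, followed by the right siblings along its branch. It has length at most $c+1$, so $\mathcal O_{\mathcal T}$ is computable in exponential time.

Let $G$ be the chase of $\mathcal A$ under $\mathcal O_{\mathcal T}$. It uses R1, R2, and the rule that derives $X_{tw}(u)$ from $t(u,v)$ and $X_w(v)$, where $X_\varepsilon(v)$ always holds.

**Lemma 5.** *$G$ consists of the unary facts of $U$, the base facts of $U$, and the facts $X_w(u)$ such that a walk in $U$ spelling $w$ starts at $u$.*

*Proof.* The set described contains $\mathcal A$ and is closed under the rules of $\mathcal O_{\mathcal T}$, so it contains $G$.

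For the converse, we show two statements by simultaneous induction on derivations in $U$. First, unary facts and base facts belong to $G$. Second, for each role fact $t(u,v)$, in either orientation,

$$tw\in W\text{ and }X_w(v)\in G\quad\text{imply}\quad X_{tw}(u)\in G.\tag{3}$$

Assertions and the rules R1 and R2 are common to both chases, and base facts satisfy (3) by the axiom $\exists t.X_w\sqsubseteq X_{tw}$. For R3, use (3) with $w=\varepsilon$. For R4 with a production $t\to r$, induction gives $X_{rw}(u)$, and hence $X_{tw}(u)$. For R5 with a production $t\to rs$ and middle node $y$, induction gives $X_{sw}(y)$, then $X_{rsw}(u)$, and hence $X_{tw}(u)$.

Finally, apply (3) backwards along a walk spelling $w$ to obtain $X_w(u)$. ∎

In particular, each atomic query $X(x)$ w.r.t. $\mathcal O_{\mathcal T}$ has the same certain answers as an atomic or path-shaped CQ w.r.t. $\mathcal T$.

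We use the following result of Bienvenu, Lutz and Wolter [BLW13]; see also [BHLW16, Theorems 5 and 9].

**Fact.** *Given an $\mathcal{ELI}$ TBox, a signature $\Sigma$ and a concept name $X$, one can decide in exponential time whether $X(x)$ is FO-rewritable over $\Sigma$-ABoxes. This holds iff there is an $m$ such that every tree-shaped $\Sigma$-ABox that entails $X$ at its root still does so when restricted to depth $m$. In that case, some union of CQs is a rewriting.*

**Theorem 2.** *For a positive TBox $\mathcal T$ with arbitrary CRIs and signature $\Sigma$, the following are equivalent.*

- **(a)** *$\mathcal T$ is FO-rewritable.*
- **(b)** *Answering each CQ w.r.t. $\mathcal T$ is in AC⁰ in data complexity.*
- **(c)** *$\mathcal T$ is role-acyclic and, for each concept name $X$ of $\mathcal O_{\mathcal T}$, the query $X(x)$ is FO-rewritable w.r.t. $\mathcal O_{\mathcal T}$ over $\Sigma$-ABoxes.*
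- **(d)** *For each CQ there is a $d$ such that its certain answers, over all ABoxes, have rank at most $d$.*

*Deciding these conditions is 2ExpTime-complete, and hardness already holds for DL-Lite$^{\mathcal{HR}}$.*

*Proof.* The implication (d)⇒(a) was shown in Section 3.2, and (a)⇒(b) is standard.

*(b)⇒(c).* Suppose that (c) fails. We reduce from parity, which is not in AC⁰, even non-uniformly [FSS84].

Let $\mathcal B^0,\mathcal B^1$ be disjoint tree-shaped ABoxes with paths $a_0^j,\dots,a_m^j$ starting at their roots. Suppose that they are isomorphic via $a_i^0\mapsto a_i^1$, except possibly below the $a_m^j$. For $z\in\{0,1\}^m$, obtain $\mathcal B_z$ from their union as follows. Whenever $z_i=1$, replace the two path edges $r(a_{i-1}^j,a_i^j)$ by $r(a_{i-1}^j,a_i^{1-j})$.

The presence of each assertion depends on at most one bit of $z$. Moreover, $\mathcal B_z$ is isomorphic to $\mathcal B^0\cup\mathcal B^1$, by a map that fixes $a_m^0$ and sends $a_0^0$ to $a_0^j$, where $j$ is the parity of $z$.

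If $\mathcal T$ is not role-acyclic, there are $t,x,y$ with $xy\neq\varepsilon$ and $x^kty^k\in L(t)$ for all $k$. Let both ABoxes be paths spelling this word. By (W), $\mathcal B_z$ entails $t(a_0^0,a_m^0)$ iff $z$ has even parity. The lengths $m$ form an arithmetic progression, and other input lengths can be padded with zeros. So (b) fails.

Otherwise, some $X(x)$ is not rewritable w.r.t. $\mathcal O_{\mathcal T}$. By the Fact, for each $m$ some tree-shaped $\Sigma$-ABox entails $X$ at its root, while its restriction to depth $m$ does not. Delete the proper descendants of the individuals at depth $m$, treating one such individual at a time. Some deletion, say below $a_m$, destroys the entailment. Let $\mathcal B^0$ and $\mathcal B^1$ be copies of the trees before and after it.

It remains to make these trees small. Removing the edges of the path $a_0,\dots,a_m$ leaves a piece rooted at each $a_i$. The *behavior* of a piece maps each set $\Gamma$ of concept names of $\mathcal O_{\mathcal T}$ to the set entailed at its root when $\Gamma$ is asserted there.

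Each rule application takes place within one piece and its anonymous nodes, or across one path edge. So the concept names derived at $a_0,\dots,a_m$ form the least family of sets closed under the behaviors and the rules across path edges. They depend on the pieces only through their behaviors.

There are finitely many behaviors. Replacing each piece by a fixed representative of its behavior gives trees of size $O(m)$. Now $\mathcal B_z$ entails $X(a_0^0)$ iff $z$ has even parity. By Lemma 5, (b) fails.

*(c)⇒(d).* Fix $q$ and consider a match in $U$. Use (W) to replace its role facts by walks of base facts. This gives a set $F\subseteq G$ of at most $2^c|q|$ facts.

Each fact in $F$ is an assertion, or is derivable under $\mathcal O_{\mathcal T}$ from the facts $X(a)\in G$ about a single individual $a$, with $X$ in $\mathcal O_{\mathcal T}$. Indeed, tracing a derivation backwards from a fact with an anonymous node below $a$, we stay below $a$ until we reach unary facts at $a$.

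By (c) and the Fact, each such $X(a)$ follows from a subset of $\mathcal A$ whose size is bounded independently of $\mathcal A$. So some $\mathcal A'\subseteq\mathcal A$ of bounded size derives all of $F$. By Lemma 5 and (W), the match lies in the $\mathcal T$-chase of $\mathcal A'$.

We can take $\mathcal A'$ over the symbols of $\mathcal T$ and $q$. Up to isomorphisms fixing the individuals of $q$, there are finitely many pairs consisting of such an ABox and an answer over it. Let $d$ bound the ranks of all these answers.

*Complexity.* Role-acyclicity can be tested in polynomial time. The rest of (c) consists of exponentially many tests, each exponential in $|\mathcal O_{\mathcal T}|$. This gives membership in 2ExpTime. Hardness is proved in the appendix. ∎

Disjointness axioms do not affect the answers over consistent ABoxes. So any TBox whose positive part satisfies (c) is FO-rewritable. An exact test is impossible, as we show in the appendix.

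**Proposition 2.** *FO-rewritability is undecidable for DL-Lite$^{\mathcal{HR}}$ TBoxes with one role disjointness axiom.*

## 4. Order Constraints without Recursion Safety

By Theorem 2, no positive TBox containing (1) is FO-rewritable over all ABoxes. We therefore turn to dimensional data, in which the relevant paths are short.

**Definition 4.** A TBox is *linearly recursive* if, in each CRI $r\cdot s\sqsubseteq t$, the role $s$ is outside the component of $t$. For a component $K$, let $S_K$ be the set of roles $s$ occurring in recursive CRIs $r\cdot s\sqsubseteq t$ with $t\in K$. An *$S_K$-walk* is a sequence of facts $s_1(u_0,u_1),s_2(u_1,u_2),\dots$ with all $s_i\in S_K$. A KB has *height at most $k$* if, for every $K$, all $S_K$-walks in $U$ have at most $k$ edges.

In a recursion-safe TBox [AIOŠ18], the component of the right-hand side of a CRI contains only that non-simple role. Such a TBox is therefore linearly recursive. Definition 4 also permits mutual recursion, cycles through concept names, and second roles that are non-simple or existentially implied.

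**Example 2.** Extend (1) by

$$\mathsf{Event}\sqsubseteq\exists\mathsf{occursIn},\qquad \exists\mathsf{occursIn}\sqsubseteq\mathsf{Event},\qquad \mathsf{Venue}\sqsubseteq\exists\mathsf{locatedIn}.\mathsf{City}.$$

This TBox violates both conditions of recursion safety. It is linearly recursive, with $K=\{\mathsf{occursIn},\mathsf{Event}\}$ and $S_K=\{\mathsf{locatedIn}\}$. △

**Lemma 6.** *Let $\mathcal T$ be linearly recursive and $\beta\in U$. Suppose that, for every component $K$ reachable from the symbol of $\beta$, all $S_K$-walks in $U$ have at most $k$ edges. Then every derivation of $\beta$ has rank at most $(2k+1)c$.*

*Proof.* On a branch, the facts with symbols in one component $K$ are consecutive. List them as $\alpha_0,\dots,\alpha_l$, towards the root. Let $\rho(u)\le k$ be the length of a longest $S_K$-walk starting at $u$. Give $A(u)$ the weight $\rho(u)$, and give $r(u,v)$ the weight $\rho(u)+\rho(v)$. Consider the step from $\alpha_j$ to $\alpha_{j+1}$.

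Rules R1, R3 and R4 do not increase the weight.

An R2 step adds a node $up$ with $p\in K$. Suppose that $up$ occurred in a fact with a role $s\in S_K$. By (F), the recursion graph would have a path from $s$ to $p$. It also has a path from $p$ to $s$, so $s\in K$, contrary to linearity. Hence $\rho(up)=0$ and the weight is unchanged.

In an R5 step, linearity forces $\alpha_j$ to be the first premise $r(u,v)$. The second premise is $s(v,w)$ with $s\in S_K$, so $\rho(w)<\rho(v)$. The weight strictly decreases.

Weights lie between 0 and $2k$. Counting the step that produces $\alpha_0$, the branch has at most $2k+1$ R5 steps with conclusion in $K$. At most $c$ components contain the right-hand side of a CRI. ∎

We recall the order constraints of [AIOŠ18], allowing any role $s$. Let $\prec$ be a strict partial order on a finite set $\mathbf A$ of concept names. An interpretation satisfies $\mathit{ord}(s,\mathbf A,\prec)$ if, for each $s$-edge $(u,v)$:

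- each of $u$ and $v$ belongs to a concept in $\mathbf A$;
- $A_1\prec A_2$ holds whenever $u\in A_1$ and $v\in A_2$ with $A_1,A_2\in\mathbf A$.

Following the version used in the appendix of that paper, a set $\mathcal C$ of constraints *covers* $\mathcal T$ if, for each $K$, there is one pair $(\mathbf A,\prec)$ with $\mathit{ord}(s,\mathbf A,\prec)\in\mathcal C$ for all $s\in S_K$. Let $\ell(\mathcal C)$ be the largest $|\mathbf A|$ in $\mathcal C$.

**Theorem 3.** *Let $\mathcal T$ be linearly recursive, $q$ a CQ, and $k\ge0$.*

1. *Some FO formula returns the certain answers to $q$ on every ABox $\mathcal A$ for which $(\mathcal T,\mathcal A)$ is consistent and has height at most $k$.*
2. *Some FO sentence holds in $\mathcal A$ iff $(\mathcal T,\mathcal A)$ has height at most $k$.*
3. *For DL-Lite$^{\mathcal{HR}}$ and ABoxes with at least two individuals, both formulas are computable in time polynomial in $|\mathcal T|$, $|q|$ and $k$.*
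4. *If $\mathcal C$ covers $\mathcal T$, and some model of $\mathcal A$ and the positive axioms satisfies $\mathcal C$, then the KB has height at most $\ell(\mathcal C)$.*

*Proof.* Put $d=(2k+1)c$. For KBs of height at most $k$, Lemma 6 gives $U=U_d$. Item 1 follows from Section 3.2.

Suppose that the height exceeds $k$. Choose a component $K$ that has an $S_K$-walk with $k+1$ edges and reaches no other such component. The roles in $S_K$ do not reach $K$, so Lemma 6 applies to every fact of this walk. The walk therefore lies in $U_d$.

Apply Proposition 1 to the queries asking for an $S_K$-walk with $k+1$ edges, and negate the disjunction of the results over all $K$. This gives item 2, with one-element ABoxes treated as before. The choice of a role in $S_K$ can be written as a disjunction inside each atom, because $N$ depends on the query only through its size. Item 3 follows, since $\lambda=d+1$.

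For item 4, the chase maps homomorphically into the given model. An $S_K$-walk with $m$ edges thus yields a strictly increasing chain of $m+1$ concepts in $\mathbf A$. Hence $m<\ell(\mathcal C)$. ∎

Admissibility in [AIOŠ18] requires one particular model of the positive axioms to satisfy $\mathcal C$. Their Theorem 4, with covering as above, is therefore a special case of items 1 and 4.

## 5. Related Work

The closest work is [AIOŠ18], from which we take DL-Lite$^{\mathcal{HR}}$, the recursion graph, order constraints and the event example. Related presentations appear in [AIOŠ18b, And24]. Our numbered references and our correction concern the arXiv version; we have not checked which bounds those other texts state.

The mere existence of rewritings in Theorem 1 can also be obtained from the decomposition of rule sets into strongly connected components by Baget et al. [BLMS11]. Our contributions there are the size and complexity bounds. The equivalence of (a) and (d) in Theorem 2 parallels the known connection between rewritability and bounded derivation depth [CGL12].

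Deciding rewritability has been studied for Horn description logics [BLW13, BHLW16], binary guarded rules [CR15] and frontier-guarded rules [BBLP18]. None of these languages contains general CRIs. Our decision procedure calls that of [BLW13]. Role-acyclicity reflects the classical link between bounded chain Datalog programs and finite languages. Lutz and Sabellek [LS17] showed that AC⁰ and FO-rewritability coincide for atomic queries in $\mathcal{EL}$.

Coding the chase with two distinguished elements follows Gottlob and Schwentick [GS12]. The quantifier device in Proposition 1 goes back to Stockmeyer and Meyer [SM73]; see also [Avi03]. Polynomial FO-rewritings of instance queries over acyclic $\mathcal{EL}$ TBoxes appear in [BLW12].

Our lower bounds adapt several familiar ideas. Simulating conjunction with inverse roles is folklore; see [ABO26]. Acyclic $\mathcal{ELI}$ TBoxes are known to be PSpace-hard [HL08]. Doubling role chains is used by Kazakov [Kaz08], and trees of configurations by Lutz [Lut08].

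## 6. Discussion and Conclusions

For positive DL-Lite TBoxes with arbitrary CRIs, FO-rewritability is decidable and coincides with AC⁰ data complexity of all CQs. In the non-recursive case, the restriction to simple roles lowers the combined complexity from NExpTime to PSpace. It also permits polynomial rewritings over datasets with at least two individuals. Under order constraints, linear recursion is enough for rewritability.

Linearity cannot simply be omitted from Theorem 3. Under $Y\sqsubseteq\exists p$, $e\cdot p\sqsubseteq t$ and $\exists t\sqsubseteq Y$, every ABox over $\{e,Y\}$ has height at most 1, yet $Y(x)$ expresses reachability. It remains open which non-linear TBoxes become rewritable under order constraints. Our rewritings also use many quantifier alternations, and we have not studied their performance in database systems.

## Appendix

By Lemma 1, we may reason directly with the abbreviations of Section 3.1.

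### Lower bound for non-recursive TBoxes (Theorem 1)

The following tiling problem is NExpTime-complete (see [Für84]). The input is a tile set $\Theta$, horizontal and vertical compatibility relations $H,V\subseteq\Theta^2$, a tile $\tau_0$, and $\ell\ge1$ in unary. With $M=2^\ell$, the question is whether the $M\times M$ square has a compatible tiling whose first tile is $\tau_0$.

For each $\tau\in\Theta$, take

$$\mathsf{Root}\sqsubseteq E,\qquad E\sqsubseteq\exists e_\tau,\qquad \exists e_\tau^-\sqsubseteq E,\qquad \exists e_\tau^-\sqsubseteq T_\tau,\qquad e_\tau\sqsubseteq e.$$

From $\mathsf{Root}(a)$, these axioms generate the tree of all finite sequences of tiles. We read a sequence as filling the square row by row.

For a role $x$, the axioms $x\sqsubseteq x_0$ and $x_j\cdot x_j\sqsubseteq x_{j+1}$ define $x^M$ as $x_\ell$. The chain $x_0\cdots x_{\ell-1}$ defines $x^{M-1}$. A separate copy with the additional axioms $x_j\sqsubseteq x_{j+1}$ defines $x^{\le M}$, the union of the powers from 1 to $M$. Each of these needs $O(\ell)$ axioms. Now add

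$$\begin{aligned}
\exists(e^{\le M})^-.\mathsf{Root}&\sqsubseteq P,\\
T_{\tau'}\sqcap\exists(e^M)^-.T_\tau&\sqsubseteq P&&\text{for }(\tau,\tau')\in V,\\
P\sqcap T_{\tau'}\sqcap\exists e^-.T_\tau&\sqsubseteq P'&&\text{for }(\tau,\tau')\in H.
\end{aligned}$$

Thus $P$ says that the last tile is in the first row or fits vertically. The concept $P'$ says that it also fits the preceding tile horizontally. Finally, add

$$e\cdot P?\sqsubseteq f,\qquad e\cdot P'?\sqsubseteq g,\qquad f\cdot g^{M-1}\sqsubseteq\mathsf{row},$$
$$e_{\tau_0}\cdot g^{M-1}\cdot\mathsf{row}^{M-1}\sqsubseteq t,\qquad \exists t\sqsubseteq\mathsf{Goal}.$$

A $t$-edge from $a$ corresponds to a sequence of $M^2$ tiles that starts with $\tau_0$ and meets all vertical constraints and all horizontal constraints within rows. So $\mathsf{Goal}(a)$ is entailed iff a tiling exists.

All cycles of the recursion graph lie among $E$ and the $e_\tau$, and none of these is the right-hand side of a CRI. Adding $\mathbf{disj}(\mathsf{Root},\mathsf{Goal})$ gives the bound for consistency. ∎

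### Lower bound for FO-rewritability (Theorem 2)

**Lemma 7.** *Deciding $\mathcal T_0\models S\sqsubseteq\mathsf{Acc}$, for concept names $S$ and $\mathsf{Acc}$, is 2ExpTime-hard for positive role-acyclic DL-Lite$^{\mathcal{HR}}$ TBoxes $\mathcal T_0$.*

*Proof.* Alternating exponential space equals 2ExpTime [CKS81]. Take an alternating machine that uses $2^\ell$ cells on a given nonempty input, with $\ell$ polynomial in the input length. We may assume that each configuration has two successors, and that halting configurations are their own successors.

View the tape as cyclic, and store the state in the scanned cell. For $j\in\{1,2\}$, the content of a cell in the $j$-th successor is then a function $f_j(\alpha,\beta,\gamma)$ of the current contents of its left neighbor, itself, and its right neighbor.

The roles $m_1,m_2,b_0,b_1$ are simple. Below, $b$ ranges over $\{b_0,b_1\}$ and $0\le i<\ell$. The axioms

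$$S\sqsubseteq L_0,\qquad L_0\sqsubseteq\exists m_j.L_0,\qquad L_i\sqsubseteq\exists b.L_{i+1}$$

generate a tree of configurations from $S(a)$. Each configuration has a binary tree whose $2^\ell$ leaves are its cells. Add

$$m_j^-\sqsubseteq\mathsf{same}_{j,0},\qquad b^-\cdot\mathsf{same}_{j,i}\cdot b\sqsubseteq\mathsf{same}_{j,i+1},$$
$$b_0^-\cdot b_1\sqsubseteq\mathsf{nx}_0,\qquad b_1^-\cdot\mathsf{nx}_i\cdot b_0\sqsubseteq\mathsf{nx}_{i+1},\qquad \mathsf{nx}_i\sqsubseteq\mathsf{nx},\qquad (b_1^-)^\ell\cdot b_0^\ell\sqsubseteq\mathsf{nx}.$$

The role $\mathsf{same}_{j,\ell}$ links each cell of a $j$-th successor to the cell with the same address in its parent configuration. On leaves, $\mathsf{nx}$ increments the address modulo $2^\ell$.

These axioms are role-acyclic and expressible in DL-Lite$^{\mathcal{HR}}$. For simple $s,s'$, the chain $s^-\cdot r\cdot s'\sqsubseteq t$ becomes $r\cdot s'\sqsubseteq g$ and $g^-\cdot s\sqsubseteq t^-$. The last chain is built by appending one simple role at a time.

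The concept $C_\alpha$ marks cells with content $\alpha$. To set up the initial configuration, let $\Pi$ be the set of prefixes of the addresses of the input cells. It has polynomial size. Take the following axioms:

- $S\sqsubseteq P_\varepsilon$;
- for $w\in\Pi$ with $|w|<\ell$, the axiom $\exists b^-.P_w\sqsubseteq P_{wb}$ if $wb\in\Pi$, and $\exists b^-.P_w\sqsubseteq Z$ otherwise;
- $\exists b^-.Z\sqsubseteq Z$ and $Z\sqcap L_\ell\sqsubseteq C_{\mathrm{blank}}$;
- $P_w\sqsubseteq C_\alpha$, if the input cell with address $w$ initially contains $\alpha$.

Transitions are described by

$$\exists\mathsf{nx}^-.C_\alpha\sqcap C_\beta\sqcap\exists\mathsf{nx}.C_\gamma\sqsubseteq D_{j,f_j(\alpha,\beta,\gamma)},\qquad \exists\mathsf{same}_{j,\ell}.D_{j,\delta}\sqsubseteq C_\delta.$$

By induction on the tree of configurations, each cell receives exactly its correct content.

For each state $\sigma$, add $\exists b.Q_\sigma\sqsubseteq Q_\sigma$, and $C_\alpha\sqsubseteq Q_\sigma$ whenever $\alpha$ carries $\sigma$. Finally, add:

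- $Q_\sigma\sqsubseteq\mathsf{Acc}$, if $\sigma$ is accepting;
- $Q_\sigma\sqcap\exists m_j.\mathsf{Acc}\sqsubseteq\mathsf{Acc}$ for $j=1,2$, if $\sigma$ is existential;
- $Q_\sigma\sqcap\exists m_1.\mathsf{Acc}\sqcap\exists m_2.\mathsf{Acc}\sqsubseteq\mathsf{Acc}$, if $\sigma$ is universal.

These axioms are the inductive definition of acceptance. Hence $\mathsf{Acc}(a)$ follows from $S(a)$ iff the machine accepts. ∎

Given $\mathcal T_0$ as in Lemma 7, take fresh symbols $\mathsf{Top},\mathsf{All},Y,h,e$ and add the expansions of

$$\mathsf{Top}\sqsubseteq\exists h.S,\qquad \exists h.\mathsf{Acc}\sqsubseteq\mathsf{All},\qquad \exists e.Y\sqsubseteq Y.$$

Then add $B\sqsubseteq\mathsf{Top}$ and $\mathsf{All}\sqsubseteq B$, where $B$ ranges over all concept names and all concepts $\exists r$ in the resulting signature. This gives a positive role-acyclic DL-Lite$^{\mathcal{HR}}$ TBox $\mathcal T$.

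Suppose that $\mathcal T_0\models S\sqsubseteq\mathsf{Acc}$. Then $\mathcal T$ entails $\mathsf{Top}\sqsubseteq\mathsf{All}$, so adding this axiom does not change any certain answers. With it, R1–R3 alone derive every concept name and every successor at each node that occurs in a fact over the signature of $\mathcal T$. All unary and base facts thus have rank 0. By (W) and role-acyclicity, all facts have rank at most $c$. So $\mathcal T$ is FO-rewritable.

Otherwise, let $\mathcal I$ be a model of $\mathcal T_0$ with an element $o$ in $S$ but not in $\mathsf{Acc}$. Given an ABox over $\{e,Y\}$, form its disjoint union with $\mathcal I$, and interpret the new symbols as follows:

- $\mathsf{Top}$ is the whole domain and $\mathsf{All}$ is empty;
- $h$ links every element to $o$;
- $e$ is as in the ABox;
- $Y$ holds at the individuals that have an $e$-path, possibly empty, to an asserted instance of $Y$.

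By Lemma 1, this extends to a model of $\mathcal T$. So the certain answers to $Y(x)$ are exactly the individuals in the last item. Reachability is not FO-definable, so $\mathcal T$ is not FO-rewritable. ∎

### Undecidability with disjointness (Proposition 2)

By the standard reduction from Post's correspondence problem, it is undecidable whether two linear context-free grammars over $\{b_0,b_1\}$ generate a common word. We may assume that their nonterminals are disjoint, and that all productions have the form $t\to b$, $t\to t'b$ or $t\to bt'$.

Treat the terminals as simple roles and the nonterminals as non-simple roles. Translate the three kinds of production into

$$b\sqsubseteq t,\qquad t'\cdot b\sqsubseteq t,\qquad t'^-\cdot b^-\sqsubseteq t^-.$$

Add $S\sqsubseteq\exists b_0.S$, $S\sqsubseteq\exists b_1.S$ and $\mathbf{disj}(t_1,t_2)$, where $t_1,t_2$ are the start symbols. An instance of $S$ generates the infinite binary tree. In it, $t_i$ links $u$ to $v$ iff there is a downward path from $u$ to $v$ spelling a word of the $i$-th language. Such a path is unique if it exists, and every word labels some path. So $S$ is satisfiable iff the languages are disjoint.

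Now add the expansions of $\mathsf{Top}\sqsubseteq\exists h.S$ and $\exists e.Y\sqsubseteq Y$, and all axioms $B\sqsubseteq\mathsf{Top}$ as above.

If $S$ is unsatisfiable, a consistent ABox contains no symbol of the TBox, and every CQ is its own rewriting. If $S$ is satisfiable, the preceding model construction applies with any instance $o$ of $S$. Every ABox over $\{e,Y\}$ is then consistent, and $Y(x)$ expresses reachability. Hence the TBox is FO-rewritable iff the two languages intersect. ∎
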